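# Oblivious Multi-Period Buy-at-Bulk and Oblivious Routing: Trees Are Nearly Optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The buy-at-bulk algorithm of Awerbuch and Azar sends all traffic along a random tree. With the best distribution over trees it loses a factor $\tau(G)$, the probabilistic tree distortion of the network $G$. We prove a converse for every undirected graph. If any randomized oblivious routing is $\sigma$-competitive for buy-at-bulk with demands that vary over several periods, then $\tau(G)=O(\sigma\log 2\sigma)$, regardless of the size of $G$.

We prove the same for congestion. An undirected graph with a $\kappa$-competitive oblivious routing has a convex combination of Räcke's decomposition trees with congestion $O(\kappa\log 2\kappa)$. For buy-at-bulk with a single period, the converse remains open.

## 1 Introduction

### 1.1 The basic problem

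A provider leases lines at a volume discount. Some of its connections are busy during office hours and others at night, and each line must be large enough for its busiest period. The route of a connection has to be fixed before the traffic is known.

Awerbuch and Azar [5] proposed a simple rule: approximate the network by a random tree, route along the tree, and only then buy cables. Their analysis was written for one period but works for any number. The expected cost is at most the optimum times the distortion of the tree, which can be made $O(\log n)$ on $n$ nodes [11].

Some graphs force a logarithmic loss on every rule. A provider, however, owns one particular graph. Could a cleverer routing lose only a constant on that graph, while every random tree has distortion $\log n$? We study three versions of this question.

- *Oblivious network design*: routes depend only on the graph, and the goal is to minimize the cost of the cables.
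- *Online network design*: routes may also depend on the other connections, but the demands are revealed later.
- *Oblivious routing*: capacities are given, and the goal is to minimize congestion. Here the relevant trees are Räcke's decomposition trees [22].

### 1.2 The results in this paper

Let $\tau(G)$ be the least distortion of a random tree. Let $\sigma(G)$ be the best competitive ratio of a randomized oblivious routing for multi-period buy-at-bulk. Section 2 gives the formal definitions.

**Theorem 1.1** *For every connected undirected graph with positive edge lengths,*
$$\sigma(G)\le\tau(G)=O\big(\sigma(G)\log 2\sigma(G)\big).$$

The resulting lower bound of $\Omega(\tau/\log 2\tau)$ also holds for online algorithms that fix routes before seeing the demands (Theorem 4.1).

Let $\kappa(G)$ be the best congestion ratio of an oblivious routing, and $\kappa_T(G)$ the least congestion of a convex combination of decomposition trees.

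**Theorem 1.2** *For every connected undirected graph with positive edge capacities,*
$$\kappa(G)\le\kappa_T(G)=O\big(\kappa(G)\log 2\kappa(G)\big).$$

Thus, for both problems, trees are within $O(\log\log n)$ of the best oblivious routing on every graph. A family of graphs admits a constant ratio if and only if trees give it one.

The proof of Theorem 1.1 needs only one cable type, but it uses as many periods as there are edges. We do not know whether one period suffices, or whether the logarithmic factors can be removed. The factor is necessary in the pair-by-pair statement behind both theorems (Theorem 3.1 and Observation 3.3).

### 1.3 Comparison with existing solutions

Probabilistic tree approximation was developed in [1, 7, 11]. Räcke [22] transferred it from distances to capacities; see also [2]. Hajiaghayi [17] recently obtained logarithmic bounds with spanning trees. Gupta, Hajiaghayi and Räcke [16] studied oblivious network design in general. Logarithmic lower bounds come from particular graphs, such as diamond graphs [18] and, for varying demands, the examples of Goyal, Olver and Shepherd [14]. These results concern the worst graph. We know of no published bound on $\tau$ in terms of $\sigma$ alone, or on $\kappa_T$ in terms of $\kappa$ alone.

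For an individual graph, Azar et al. [6] compute the optimal oblivious routing by linear programming, without determining its structure. Munagala, Sankar and Taylor [21] approximate the optimal embedding into random ultrametrics; see also [9]. Ultrametrics cannot give our theorems, since a path has $\tau=1$ but ultrametric distortion $\Theta(\log n)$. Sufficient conditions for $\tau=O(1)$ appear in [20, 13].

We use several known ideas. The dual lengths in Section 3.1 are those of Applegate and Cohen [3]. Lemma 3.2 is the rounding of Calinescu, Karloff and Rabani [8], with the telescoping analysis of [11]. Lemma 3.4 is in the spirit of layering partitions [10]. Lemma 3.9 is a randomized relative of the shortcutting in [19], and concerns metrics like those studied in [12]. The series in Section 4 is the Rubio de Francia iteration from harmonic analysis.

## 2 Definitions and notations

Let $G=(V,E)$ be connected and undirected, with $|V|=n\ge2$ and positive lengths $\ell$. Let $d$ be its shortest-path metric and $B(v,s)$ the closed ball of radius $s$ around $v$. We write $\log$ for the logarithm to base 2.

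An instance of *multi-period buy-at-bulk* has finitely many cable types, periods and requests.

- A cable type has a capacity and a price per unit length. The least price of cables with total capacity at least $y$ is $C(y)$. This function is nondecreasing and subadditive.
- A request has two endpoints and a nonnegative demand in each period. Different requests may have the same endpoints.

A solution gives each request one path, used in all periods. It costs $\sum_e\ell(e)C(\mathrm{peak}(e))$, where $\mathrm{peak}(e)$ is the largest load of $e$ in any period.

An *oblivious routing* is a random family of simple paths $P_{uv}$, one for each pair, whose distribution depends only on $G$. We write $f_{uv}(e)=\Pr[e\in P_{uv}]$. The routing is $\sigma$-competitive if its expected cost on every instance is at most $\sigma$ times the optimum. The infimum of such $\sigma$ is $\sigma(G)$.

A *tree on $V$* may use any pair $uv$ as an edge, with length $d(u,v)$. We define $\tau(G)$ as the least $\tau$ for which some random tree $T$ on $V$ satisfies $\mathbb E\,d_T(u,v)\le\tau d(u,v)$ for all pairs. Allowing dominating trees with additional nodes changes $\tau$ by at most a constant factor [15].

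## 3 The algorithm and its analysis

The easy direction is the argument of [5].

**Observation 3.1** $\sigma(G)\le\tau(G)$.

**Proof:** Route along $T$, replacing tree edges by shortest paths and deleting loops. Let $T_e$ be the tree path between the ends of $e$, and let $\mathrm{peak}^*$ refer to an optimal solution. If a request uses a tree edge $e'$, its optimal path has an edge $e$ with $e'\in T_e$. So the peak load of $e'$ is at most $\sum_{e:e'\in T_e}\mathrm{peak}^*(e)$. By monotonicity and subadditivity, our cost is at most $\sum_{e=uv}d_T(u,v)C(\mathrm{peak}^*(e))$. Take expectations. ∎

The converse passes through the following object.

**Definition 3.1** *A separation system with constant $\alpha$ is a family of pseudometrics $(m_x)_{x\in V}$ on $V$ such that, for all $u,v$ and $0\le s\le d(u,v)$,*
$$\sum_{x\in V}m_x(u,v)\le\alpha\,d(u,v)\qquad\text{and}\qquad\sum_{x\in B(v,s)}m_x(u,v)\ge s.$$

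**Theorem 3.1** *Given a separation system with constant $\alpha\ge2$, there is a random tree $T$ on $V$ such that, for all $u,v$,*
$$\mathbb E\,d_T(u,v)=O(\log\alpha)\sum_xm_x(u,v).$$

We first derive Theorem 1.1 from this statement. To prove the statement, we repeatedly split $V$ into smaller blocks and join them by edges placed close to the pairs being separated. A pair separated in this way pays little, which avoids a loss at every scale. The result is a tree whose paths have small *diameter*. A final step makes their *length* small.

### 3.1 From routings to separation systems

Fix an oblivious routing. Call $\pi\in[0,1]^E$ *valid for $e$* if its shortest-path distances satisfy $\mathrm{dist}_\pi(u,v)\ge f_{uv}(e)$ for all pairs. For capacities $w\ge0$, let $\Phi_e(w)$ be the maximum of $\sum_{uv}\mathrm{dem}_{uv}f_{uv}(e)$ over demands that can be routed fractionally within $w$. By linear programming duality,
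$$\Phi_e(w)=\min\Big\{\sum_{e'}w(e')\pi(e'):\ \pi\text{ is valid for }e\Big\}.\tag{1}$$
The restriction $\pi\le1$ is harmless because $f_{uv}(e)\le1$.

**Lemma 3.1** *Suppose that $\pi_e$ is valid for $e$ for each $e$, and that $\sum_e\ell(e)\pi_e(e')\le\beta\ell(e')$ for each $e'$. Then there is a separation system with constant $2\beta$.*

**Proof:** Put $m_x=\sum_{e\ni x}\ell(e)\,\mathrm{dist}_{\pi_e}$. Summing the hypothesis along a shortest $u$–$v$ path gives the first condition. Every path from $v$ to $u$ has an initial part of length at least $s$ whose edges all have an end in $B(v,s)$. Hence $\sum\ell(e)f_{uv}(e)\ge s$, where the sum is over edges with an end in that ball. Validity gives the second condition. ∎

**Proof of Theorem 1.1:** Take a $\sigma$-competitive routing and any $w\ge0$. Create one request for each simple path of $G$ and one period for each edge. In period $e$, the demands are the path values of a flow attaining $\Phi_e(w)$.

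If each request uses its own path, all peak loads are at most $w$. Under the oblivious routing, the expected load of $e$ in period $e$ is $\Phi_e(w)$. Use one cable type with unit capacity and price, and multiply the demands by a factor tending to infinity. This gives
$$\sum_e\ell(e)\Phi_e(w)\le\sigma\sum_e\ell(e)w(e).\tag{2}$$
By (1), for every $w\ge0$ some valid family $(\pi_e)$ satisfies
$$\sum_{e'}w(e')\Big(\sum_e\ell(e)\pi_e(e')-\sigma\ell(e')\Big)\le0.$$
The valid families form a compact convex set. By the minimax theorem, one family works for all $w$. Apply Lemma 3.1 with $\beta=\sigma$, and then Theorem 3.1. ∎

### 3.2 Linked partitions

In Sections 3.2–3.5, fix a set $S_0\subseteq V$ of diameter at most $R$ and a point $z\in S_0$. We partition an arbitrary subset $S\subseteq S_0$. A *scale* is a number $h=R/2^i$ with $i\ge0$. All implied constants are absolute.

The points of $X=B(z,2R)$ are called *sites*. For $U\subseteq X$ put $\rho_U=\sum_{x\in U}m_x$, and let $\rho=\rho_X$. Then $\rho\le\alpha d$ on $V$ and $\rho\ge d$ on $S_0$.

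Let $r_x(u,v)=\max\{d(x,u),d(x,v)\}$. Given $h>0$, a site $x$ is *near* the pair $u,v$ if $r_x(u,v)\le h/\alpha$. Let $g(u,v)$ be the sum of $m_x(u,v)$ over the sites that are not near.

A *walk* $P$ is a finite sequence of points of $V$, and $g(P)$ is the sum of $g$ over its steps. Let $\delta_h(u,v)$ be the least $g(P)$ over walks from $u$ to $v$. Then $\delta_{2h}\le\delta_h\le g\le\rho$. We write $\delta$ for $\delta_h$.

The cost of a partition depends on how quickly the mass around a point grows. For $v\in S_0$, define
$$\mu_h(v)=\sum_{x\in X:\ \delta_h(v,x)\le7h}m_x(z,v),\qquad \nu_h(v)=\sum_{x\in X\cap B(v,h)}m_x(z,v),$$
$$a_h(v)=1+\ln\frac{2h+\mu_{2h}(v)}{h+\mu_h(v)}+\ln\frac{16h+\nu_{16h}(v)}{h+\nu_h(v)},\qquad A_h(v)=\sum_{i\ge0}2^{-i}a_{h/2^i}(v).$$
Both masses are nondecreasing in $h$ and at most $\alpha R$. The logarithms telescope, so $\sum_{i=0}^Ia_{R/2^i}(v)=O(I+\log\alpha)$ for every $I$. It follows that
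$$\sum_{i=0}^IA_{R/2^i}(v)=O(I+\log\alpha).\tag{3}$$
For a scale $h$, put
$$\lambda_h=\alpha\log\frac{\alpha R}{h},\qquad \phi_h(y)=\min\Big\{1,\sqrt{\lambda_hy/h}\Big\},$$
$$W_h(u,v)=\frac{A_h(u)}h\sum_{x\in X}m_x(u,v)\,\phi_h(r_x(u,v)).$$
Halving $h$ at most doubles each of $\lambda_h$, $\phi_h$ and $A_h$. Also $\phi_h(y)=1$ for $y\ge h/\alpha$. Therefore
$$W_{h/2}\le8W_h\qquad\text{and}\qquad a_h(u)\,\delta(u,v)/h\le W_h(u,v).\tag{4}$$

**Definition 3.2** *A linked partition of $S$ is a partition into blocks, together with pairs of points, called links, that form a spanning tree on the blocks. The span of $u,v$ is $0$ if they share a block. It is $d(u,p)+d(p,q)+d(q,v)$ if there is a link $pq$ with $p$ in the block of $u$ and $q$ in the block of $v$. Otherwise it is infinite.*

**Definition 3.3** *A random linked partition is $h$-cheap if, for all $u,v\in S$,*
$$\Pr[u,v\text{ are separated}]=O(\lambda_hd(u,v)/h),\tag{5}$$
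$$\mathbb E\,\phi_h(\mathrm{span}(u,v))=O(W_h(u,v)).\tag{6}$$

We *refine* a linked partition by replacing blocks with linked partitions of them, keeping the old links.

**Observation 3.2** *Consider a random sequence of refinements. Suppose that at every stage, conditioned on the past, (5) bounds the probability that two points of a block are separated later. Then it suffices to prove (6) for the span immediately after $u,v$ are first separated.*

**Proof:** A finite span $y$ through a link $pq$ changes only if $u$ is separated from $p$, or $v$ from $q$. This has probability at most $\min\{1,O(\lambda_hy/h)\}=O(\phi_h(y))$. ∎

### 3.3 Two ways to split a block

**Walls.** Choose a *root* $o\in V$ and a *rate* $t$. For each site $x$, independently draw a Poisson process of intensity $t$ on $(0,\infty)$. Each of its points $\theta$ is a *wall* at $x$. A point $v$ *sees* this wall if $m_x(o,v)\ge\theta$. The number of walls at sites of $U$ that $v$ sees is Poisson with mean $t\rho_U(o,v)$.

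Give the walls independent uniform arrival times in $[0,1]$. On arrival, a wall at $x$ splits every current part into the points that see it and those that do not. If both sides are nonempty, link their points closest to $x$. At the end, all points of a part see the same walls.

The expected number of walls at $x$ that separate $u,v$ is at most $t\,m_x(u,v)$. If such a wall is the first to separate them, it creates a span of at most $6r_x(u,v)$. Thus splittings of total rate $O(1/h)$ satisfy (5) and (6), even when their roots are chosen adaptively.

**Capture.** Take a list of nonempty sets $Y_1,\dots,Y_N\subseteq V$ and an *offset* $s\ge0$. Order the list randomly and draw $\theta$ uniformly from $[s+h,s+2h]$. Assign each point $v$ to the first $Y_i$ with $\delta(v,Y_i)\le\theta$. The unassigned points form one more part. Link the parts by an arbitrary spanning tree.

**Lemma 3.2** *Let $N^-$ and $N^+$ count the listed sets within $\delta$-distance $s$ and $s+3h$ of $u$, respectively. Capture separates $u,v$ with probability at most*
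$$\Big(1+\ln\frac{1+N^+}{1+N^-}\Big)\frac{\delta(u,v)}h.$$

**Proof:** We may assume $\delta(u,v)\le h$. The $N^-$ closest sets always reach both points, and sets not counted by $N^+$ reach neither. Sort the others by their distance from $\{u,v\}$. For the $i$th to separate the pair, $\theta$ must lie in an interval of length at most $\delta(u,v)$, and the set must precede $N^-+i-1$ specified sets. Now sum $1/(N^-+i)$ over $i\le N^+-N^-$. ∎

Fix $\varepsilon=2^{-24}$, $c=2^{15}$, and a sufficiently large absolute constant $\Lambda$. To *sample* a block is to split it by walls with root $z$ and rate $\Lambda/h$. A resulting part is *crowded* if it sees more than $e^\Lambda\alpha R/h$ walls. By Markov's inequality, a given point lies in a crowded part with probability at most $\Lambda e^{-\Lambda}$.

We will apply capture to uncrowded parts, listing at most one set for each wall seen and at most one extra set. By Lemma 3.2, this satisfies (5) conditioned on the past.

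For (6) we use the following estimate. Suppose that $N^-$ is at least a Poisson variable of mean $\Lambda M^-/h$, and that $\mathbb EN^+\le1+\Lambda M^+/h$. A Poisson variable $N$ satisfies $\mathbb E[1/(1+N)]\le2/(1+\mathbb EN)$. Jensen's inequality therefore gives
$$\mathbb E\ln\frac{1+N^+}{1+N^-}\le\ln\frac{h+M^+}{h+M^-}+O(1).\tag{7}$$

### 3.4 Locating heavy points

Fix a scale $h$. For a walk $P$, let $N(P)$ be the set of sites within distance $h/\alpha$ of a point of $P$. We use three immediate facts.

- If no site of $U$ is near a step of $P$, then $\rho_U(u,v)\le g(P)$ for all $u,v$ on $P$. This applies to $U=X\setminus N(P)$.
- Two points at distance at most $h/\alpha$ have $g\le\rho\le h$.
- Every pair satisfies $\rho\le\max\{g,2h\}$.

Call $v\in S_0$ *light* if $\mu_h(v)\le h$, and *heavy* otherwise.

**Lemma 3.3** *If $u,v$ are light and $\delta(u,v)\le6h$, then $\rho(u,v)\le8h$.*

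**Proof:** Join them by a walk $P$ with $g(P)\le6h$. The sites outside $N(P)$ contribute at most $6h$ to $\rho(u,v)$. Those in $N(P)$ are within $\delta$-distance $7h$ of both points. They contribute at most $\mu_h(u)+\mu_h(v)$, because $m_x(u,v)\le m_x(z,u)+m_x(z,v)$. ∎

The next lemma shows that $\rho$ resembles a tree metric on sets of small $\delta$-diameter. Given a root $o$, call $\eta(v)=\rho(o,v)$ the *height* of $v$.

**Lemma 3.4** *Let $Q$ be a walk from $u$ to $v$ whose points all have height at least $s$. If $\delta(o,u)\le\gamma$ and $g(Q)\le\gamma$, then*
$$\rho(u,v)\le\eta(u)+\eta(v)-2s+8\gamma+8h.$$

**Proof:** Take a walk $P$ from $o$ to $u$ with $g(P)\le\gamma$. Let $p$ be its first point within distance $2h/\alpha$ of some point $q$ of $Q$. Put $U=N(Q)$ and $U'=X\setminus U$.

No site of $U$ is near a step of $P$ up to $p$, so $\rho_U(o,q)\le\gamma+2h$. For $y\in\{u,v\}$ we also have $\rho_{U'}(q,y)\le\gamma$. Hence
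$$\begin{aligned}\eta(y)&\ge\rho_U(q,y)-\rho_U(o,q)+\rho_{U'}(o,q)-\rho_{U'}(q,y)\\&=\rho(q,y)+\eta(q)-2\rho_U(o,q)-2\rho_{U'}(q,y)\\&\ge\rho(q,y)+s-4\gamma-4h.\end{aligned}$$
Add the inequalities for $u$ and $v$. ∎

**Lemma 3.5** *There is an $h$-cheap linked partition of $S$ in which each block is either declared free or given an anchor among its points, with the following property. For each $v$, with probability at least $1-\varepsilon/2$, either $v$ is light and its block is free, or $v$ is within $\rho$-distance $ch$ of its block's anchor.*

**Proof:** Sample $S$. In each uncrowded part, apply capture with offset $7h$, listing $\{x\}$ once for each wall seen at $x$. Crowded parts and unassigned parts are free. A heavy point ends in a free block with probability at most $(1+\Lambda)e^{-\Lambda}$. This capture satisfies (6) by Lemma 3.2, (4) and (7), with $M^-=\mu_h(u)$ and $M^+=\mu_{2h}(u)$.

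Every other block has $\delta$-diameter at most $18h$. Give it an arbitrary anchor. Choose $J$ with $2^Jch\ge\alpha R$ and perform rounds $j=J,\dots,1$. Round $j$ aims to reduce the $\rho$-distance to the anchor from $M=2^jch$ to $M/2$. Put $k=M/100\ge600h$ and $t=j\Lambda/k$. A block with anchor $o$ is processed as follows, with heights measured from $o$.

1. Split it by walls with root $o$ and rate $t$.
2. In each resulting part, form a list of *candidates*, starting with $o$. If the part sees at most $200j\Lambda$ walls, consider each of their sites $x$ with $\delta(o,x)\le19h$. Fix a walk $P_x$ from $o$ to $x$ with $g(P_x)\le19h$. For each $s\in\{k,2k,\dots,100k\}$ with $s\le\eta(x)$, take the longest final segment of $P_x$ at heights at least $s$. Add its first point $y(x,s)$ to the list.
3. For each candidate in turn, split the part further by walls with that root and rate $t$.
4. Each resulting block selects the candidate for which it saw the fewest walls in step 3. Its new anchor is its point closest in $\rho$ to that candidate.

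There are $O(j\Lambda)$ candidates. The total rate over all rounds is thus $O(\sum_jj^22^{-j}/h)=O(1/h)$. By Observation 3.2, the partition is $h$-cheap.

Suppose that $\eta(v)\le M$ at the start of a round. We show that some candidate is likely to be within $\rho$-distance $4k$ of $v$. If $\eta(v)\le3k$, then $o$ is one. Otherwise let $s$ be the multiple of $k$ in $(\eta(v)-3k,\eta(v)-2k]$.

Take a walk from $o$ to $v$ with $g\le18h$. Let $Q$ be its longest final segment at heights at least $s+h$. The first point $q$ of $Q$ has height at most $s+19h$. Therefore
$$\rho_{N(Q)}(o,v)\ge\eta(v)-\eta(q)-g(Q)\ge k.$$
Except with probability $2e^{-j\Lambda}$, the point $v$ sees a wall at some $x\in N(Q)$ in step 1, and sees at most $200j\Lambda$ walls in that step. Such an $x$ has $\delta(o,x)\le19h$ and $\eta(x)\ge s$. So $y=y(x,s)$ is a candidate, and $\eta(y)\le s+19h$.

Go from $y$ to $x$ along $P_x$, step to a point of $Q$ within distance $h/\alpha$, and follow $Q$ to $v$. This walk stays at heights at least $s$ and has $g\le38h$. Lemma 3.4 gives $\rho(y,v)\le19h+3k+312h\le4k$.

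In step 3, the count for this candidate is Poisson with mean at most $4j\Lambda$. The count for a candidate at $\rho$-distance over $25k$ from $v$ has mean at least $25j\Lambda$. By Chernoff's bound, each count falls on the wrong side of $10j\Lambda$ with probability at most $e^{-j\Lambda}$.

Thus, except with probability $O(j\Lambda e^{-j\Lambda})$, the selected candidate is within $25k$ of $v$, and the new anchor is within $50k=M/2$. For large $\Lambda$, all the failure probabilities sum to at most $\varepsilon/2$. ∎

### 3.5 From most points to all points

Cutting off the badly located points directly would incur a cost at every scale. Instead, we cut them off along a partition from a finer scale.

**Lemma 3.6** *Let $d'$ be a pseudometric on $V$. Suppose that for every scale $h$ there is an $h$-cheap linked partition $\mathcal A_h$ of $S$, with an anchor in $V$ for each block, such that each point is within $d'$-distance $ch$ of its anchor with probability at least $1-\varepsilon$. Then for every scale $h$ there is an $h$-cheap linked partition of $S$ whose blocks always have $d'$-diameter at most $h$.*

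**Proof:** We construct $h$-cheap partitions $\mathcal T_h$ with $d'$-diameters at most $16ch$. Then $\mathcal T_{h/(16c)}$ proves the lemma. If $h$ is at most the smallest distance in $V$, singletons with arbitrary links suffice, since $\lambda_hd(u,v)/h$ and $W_h(u,v)$ are at least 1 for $u\ne v$.

Otherwise put $b=ch$, and draw $\mathcal A_h$ and $\mathcal T_{h/8}$ independently. Call the blocks of $\mathcal A_h$ *cells*. A point is *lost* if its $d'$-distance from its anchor exceeds $b$. Root the tree of blocks of $\mathcal T_{h/8}$.

A *fragment* is a nonempty intersection of a cell with one of these blocks. Its $d'$-diameter is at most $2b$. If both ends of its block's upward link lie in the cell, the fragment *hangs* from the fragment containing the upper end. This defines a forest in each cell. A fragment is *central* if it and all its ancestors in this forest lie within $d'$-distance $5b$ of the anchor.

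Refine each cell by merging its central fragments into one block and making every other fragment a block. Each noncentral fragment that hangs keeps its upward link. These links form a forest on the new blocks of the cell, which we complete arbitrarily to a spanning tree. This defines $\mathcal T_h$. Its $d'$-diameters are at most $10b$.

Condition on $\mathcal T_{h/8}$ and fix $u$. Among the ends of the links from the block of $u$ to the root, let $u'$ be the first with $d'(u,u')>2b$, if there is one. Suppose that neither $u$ nor $u'$ is lost. Then $u'$ is outside the cell of $u$. So every ancestor of the fragment of $u$ contains a point within $2b$ of $u$, and lies within $5b$ of the anchor. Hence the fragment of $u$ is central with probability at least $1-2\varepsilon$.

Two points $u,v$ of one cell are separated only if $\mathcal T_{h/8}$ separates them and one of their fragments is not central. The latter event has conditional probability at most $4\varepsilon$. Let $K\ge1$ be the constant in (5) for the partitions $\mathcal A_h$. By induction, $\mathcal T_h$ satisfies (5) with constant $2K$, since $K+4\varepsilon\cdot64\cdot2K\le2K$.

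For (6), put $\psi_h(y)=\phi_h(Ky)$, so that $\phi_h\le\psi_h\le\sqrt K\phi_h$. Let $F_h$ be the expectation of $\psi_h(\mathrm{span}(u,v))$ in $\mathcal T_h$. By Observation 3.2, the outcomes in which $\mathcal A_h$ separates $u,v$ contribute $O(W_h(u,v))$.

For the remaining outcomes, condition on $\mathcal T_{h/8}$ and let $y$ be the span there. Suppose that $0<y<\infty$, with link $pq$. If $p$ and $q$ lie in the common cell of $u,v$, then the new span is $0$ or $y$. The probability that $u,v$ share a cell which misses $p$ or $q$ is at most $K\lambda_hy/h$. The conditional contribution is therefore at most
$$4\varepsilon\,\psi_h(y)+\min\{4\varepsilon,K\lambda_hy/h\}\le4\sqrt\varepsilon\,\psi_h(y).$$
This bound also holds for $y=0$ and $y=\infty$. Since $\psi_h\le\psi_{h/8}$, we get
$$F_h\le O(W_h(u,v))+2^{-10}F_{h/8}.$$
By (4), $W_{h/8}\le2^9W_h$, so induction gives $F_h=O(W_h(u,v))$. ∎

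**Lemma 3.7** *For every $S\subseteq S_0$ and every scale $h$, there is an $h$-cheap linked partition of $S$ whose blocks have $d$-diameter at most $h$.*

**Proof:** We apply Lemma 3.6 twice. Blocks for which no anchor is specified get an arbitrary one.

*First application.* Let $\chi:V\to\mathbb R$ satisfy $d'(u,v):=|\chi(u)-\chi(v)|\le\rho(u,v)$. At any scale $h$, start with Lemma 3.5. In the free blocks, apply capture with offset 0 and the nonempty sets
$$Y_i=\{v\text{ light}:\ ih\le\chi(v)<(i+1)h\}.$$
The part assigned to $Y_i$ takes a point of $Y_i$ as its anchor. Lemma 3.3 gives $N^+\le10$ at every point, so the result is $h$-cheap. Every light point of a free block is assigned, and by the same lemma it is within $d'$-distance $9h$ of its anchor.

Lemma 3.6 now shows that every subset of $S_0$ has an $h$-cheap linked partition such that $\chi$ varies by at most $h$ on each block.

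*Second application.* At scale $h$, start again with Lemma 3.5. If there are light points, let $\chi$ be the $\rho$-distance to them, and refine the free blocks using the first application.

Consider a resulting block $Z$ that contains a light point. Every point of $Z$ is within $\rho$-distance $h$ of a light point. By Lemma 3.3,
$$u,v\in Z\text{ and }\delta(u,v)\le3h\quad\Longrightarrow\quad d(u,v)\le\rho(u,v)\le10h.\tag{8}$$
Sample $Z$. In each uncrowded part, apply capture with offset 0. List the set $Z\cap B(x,h)$ for $x=z$ and for the site $x$ of each wall seen, omitting empty sets. The corresponding anchor is $x$.

By (8), a listed set within $\delta$-distance $3h$ of $u$ has $d(u,x)\le11h$. Hence (7) applies with $M^-=\nu_h(u)$ and $M^+=\nu_{16h}(u)$. By Lemma 3.2, (4) and Observation 3.2, the whole partition is $h$-cheap.

Every assigned point is within $11h$ of its anchor. For $v\in Z$, either $d(v,z)\le h$, or Definition 3.1 gives $\nu_h(v)\ge h$. Thus $v$ is assigned except with probability $(1+\Lambda)e^{-\Lambda}\le\varepsilon/2$. On the anchored blocks of Lemma 3.5 we have $d\le\rho$. So Lemma 3.6 applies with $d'=d$. ∎

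### 3.6 A tree whose paths have small diameter

For a tree $T_0$ on $V$, let $D(u,v)$ be the $d$-diameter of the set of points on its $u$–$v$ path.

**Lemma 3.8** *There is a random tree $T_0$ on $V$ with $\mathbb E\,D(u,v)=O(\log\alpha)\sum_xm_x(u,v)$ for all $u,v$.*

**Proof:** Start with the single block $V$. Each *phase* uses Lemma 3.7, with fresh randomness, to reduce the bound on block diameters from $2h$ to $h$. Group the phases into *epochs* of $I=\lceil\log\alpha\rceil$ phases. Each block present at the start of an epoch serves as $S_0$ for its descendants throughout that epoch. Its point $z$ stays fixed, and $R$ is the diameter bound at the start of the epoch.

Once all blocks are singletons, the links form $T_0$. Every block that ever occurs is connected in $T_0$. In every phase, $\lambda_h=\Theta(\alpha\log\alpha)$.

If $p,q$ share a block after the phase at scale $h$, then by (5) the conditional expectation of $D(p,q)$ is at most
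$$\sum_{h'=h/2,\,h/4,\dots}2h'\min\{1,O(\lambda_hd(p,q)/h')\}=O\Big(\sqrt{\lambda_hd(p,q)h}\Big).$$
Suppose that this phase separates $u,v$ with span $y$. Then $D(u,v)\le2h$. If $y$ is finite, with link $pq$, we also have $D(u,v)\le D(u,p)+d(p,q)+D(q,v)$. So the conditional expectation of $D(u,v)$ is $O(h\phi_h(y))$. By (6), the phase contributes $O(hW_h(u,v))$.

Write $r_x=r_x(u,v)$. Within an epoch, $\phi_h(r_x)=O(\min\{1,\alpha^2\sqrt{r_x/R}\})$, and every site has $r_x\le3R$. By (3), the epoch contributes
$$O(\log\alpha)\sum_{x:\ r_x\le3R}m_x(u,v)\min\Big\{1,\alpha^2\sqrt{r_x/R}\Big\}.$$
Successive values of $R$ differ by a factor of at least $\alpha$. For each $x$, the minima therefore sum to $O(1)$ over the epochs with $R\ge r_x/3$. ∎

### 3.7 From diameter to length

**Lemma 3.9** *For every tree $T_0$ on $V$, there is a random tree $T$ on $V$ with $\mathbb E\,d_T(u,v)=O(D(u,v))$ for all $u,v$.*

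**Proof:** Root $T_0$, write $v^-$ for the parent of $v$, and scale $d$ so that distinct points are more than 1 apart.

*Clusters.* We divide $T_0$ into nested connected clusters. The highest point of a cluster is its *top*. The level-0 clusters are singletons. To form level $j$, process the level-$(j-1)$ clusters from the root downwards. One with top $t'$ joins the level-$j$ cluster containing the parent of $t'$ if that cluster's top is within $2^j$ of $t'$. Otherwise it starts a new cluster.

Every point is within $2^{j+1}$ of its level-$j$ top. A downward path of diameter at most $2^j$ contains at most one level-$j$ top.

*Overflow.* Suppose that the path from the level-$j$ top of $v$ down to $v$ passes through level-$(j-1)$ clusters $B_1,\dots,B_k$. Let $x_i$ be its last point in $B_i$, and $c_i$ the length of its edge from $B_i$ to $B_{i+1}$. Starting with $q_0=0$, define
$$p_j(v)=\sum_{i\le k}q_{j-1}(x_i)+\sum_{i<k}c_i,\qquad q_j(v)=\min\{p_j(v),20\cdot2^j\}.$$
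The *overflow* $o_j(v)$ is the increase of $p_j-q_j$ from $v^-$ to $v$, or 0 if $v$ is a level-$j$ top.

Within a level-$j$ cluster, the increase of $p_j$ is $d(v^-,v)$ if $v$ is a level-$(j-1)$ top. Otherwise it equals the increase of $q_{j-1}$. Consequently $0\le o_j(v)\le2^{j+2}$, and
$$\sum_{j>i}o_j(v)\le\begin{cases}d(v^-,v)&\text{if }v\text{ is a level-}i\text{ top},\\q_i(v)-q_i(v^-)&\text{otherwise.}\end{cases}\tag{9}$$

*The tree.* Independently for all $v$ and $j$, let $v$ *fire* at level $j$ with probability $o_j(v)/2^{j+2}$. We define the path $\Pi(v)$ from the root to $v$ in $T$. Start with $\Pi(v^-)$. If $v$ fires, take its cluster at the highest level fired, and erase all entries in that cluster except the first. Then append $v$. Only a suffix is erased, so these paths define a tree.

Let $L_j(v)$ be the length of the walk that starts at the level-$j$ top of $v$ and visits, in order, the entries of $\Pi(v)$ in that cluster. We claim that, conditioned on any outcome of the firings above level $j$,
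$$\mathbb E\,L_j(v)\le q_j(v).\tag{10}$$
This is trivial for $j=0$. For the inductive step, condition also on the level-$j$ firings. On the path from the top to $v$, let $H$ be the total level-$j$ overflow after the last level-$j$ firing. If nothing fires, let $H$ be all of that overflow.

The entries of $\Pi(v)$ in $B_i$ are among those of $\Pi(x_i)$. Thus $L_j(v)\le\sum_iL_{j-1}(x_i)+\sum_ic_i$. If nothing on the path fires at level $j$, this has expectation at most $p_j(v)=q_j(v)+H$.

If the last firing is in $B_m$, at most one entry from $B_1,\dots,B_{m-1}$ survives. Then
$$L_j(v)\le6\cdot2^j+\sum_{i\ge m}L_{j-1}(x_i)+\sum_{i\ge m}c_i.$$
This has expectation at most $6\cdot2^j+q_{j-1}(x_m)+p_j(v)-p_j(x_m)\le16\cdot2^j+H$.

Let $\beta$ be the probability of a level-$j$ firing on the path. Summing over its points gives
$$\mathbb EH\le\sum_yo_j(y)\Pr[\text{no firing after }y]=2^{j+2}\sum_y\Pr[y\text{ is the last to fire}]=4\cdot2^j\beta.$$
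If $\beta>0$, then $q_j(v)=20\cdot2^j$. Combining the two cases proves (10). Forcing one point to fire at level $j$ can only decrease $H$, so the same bounds give
$$\mathbb E[L_j(v)\mid y\text{ fires at level }j]\le24\cdot2^j.\tag{11}$$

*The stretch.* By splitting at the lowest common ancestor, we may assume that $u$ is a proper ancestor of $v$ in $T_0$. Let $P$ be the path between them, excluding $u$. Put $D=D(u,v)$, and let $i$ be least with $2^i\ge D$.

Fix $j\ge i$, and let $x$ be the last point of the $u$–$v$ path in the level-$j$ cluster of $u$. Suppose that no point of $P$ fires above level $j$. Then the first entry in a level-$j$ cluster is never erased along $P$. If $x\ne v$, the next point is the level-$j$ top of $v$, and its parent in $T$ is $x$. Hence
$$d_T(u,v)\le L_j(u)+L_j(x)+D+L_j(v).$$
Use this with $j=i$, or with the highest level fired on $P$ if that is larger. By (10) and (11),
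$$\mathbb E\,d_T(u,v)\le61\cdot2^i+\sum_{j>i}\sum_{y\in P}\frac{o_j(y)}{2^{j+2}}\cdot73\cdot2^j.$$
The path meets at most two level-$i$ clusters. By (9), these overflows total at most $D+40\cdot2^i$. Since $2^i<2D$, the lemma follows. ∎

Lemmas 3.8 and 3.9 prove Theorem 3.1. Its logarithmic factor cannot be improved. The following example uses homology covers, as in [4].

**Observation 3.3** *For arbitrarily large $\alpha$, there is a metric with a separation system of constant $\alpha$ for which every random tree has a pair $u\ne v$ with $\mathbb E\,d_T(u,v)=\Omega(\log\alpha)\sum_xm_x(u,v)$.*

**Proof:** Take a connected cubic graph $G_0$ with $N$ nodes and girth $\gamma=\Omega(\log N)$, and fix a node $x_0$. The nodes of a cubic graph $H$ are the pairs $(x,J)$, where the edge set $J\subseteq E(G_0)$ has odd degree exactly on $\{x\}\triangle\{x_0\}$. For each edge $xy$ of $G_0$, join $(x,J)$ to $(y,J\triangle\{xy\})$. Form $G$ from $G_0\cup H$ by joining each $(x,J)$ to $x$. All lengths are 1.

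For $v=(x,J)$, let $J_v$ be $J$ together with the edge $vx$. For $v\in G_0$, let $J_v$ be a path in $G_0$ from $x_0$ to $v$. Then $J_u\triangle J_v$ always contains a $u$–$v$ path. Let $m_y(u,v)$ count its edges at $y$. This is a separation system with $\alpha=O(N)$, and $\sum_ym_y=6$ on each edge of $H$.

Given a tree $T$, map its edges to shortest paths in $G$ and project these to $G_0$. If an edge $uv$ of $H$ has $d_T(u,v)<\gamma-1$, the image of its tree path reduces, by cancelling backtracks, to the projection of $uv$.

Such edges contain no cycle. Indeed, the image of a closed walk in $T$ reduces to nothing, whereas a cycle of $H$ projects to a walk without backtracks. So at least a third of the edges of $H$ have $d_T\ge\gamma-1$. Average over the edges. ∎

## 4 Online algorithms and congestion

Suppose that requests arrive online and must be routed on arrival, and that their demands are revealed afterwards, one period at a time. Tree routing is unaffected. When the peak load $y$ of an edge exceeds its capacity, buy as much capacity as the price $2C(y)$ allows. These budgets at least double each time, so the algorithm is $4\tau(G)$-competitive. Adapting to the other requests helps little.

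**Theorem 4.1** *On every connected undirected graph $G$, every randomized algorithm for multi-period buy-at-bulk that fixes the routes before seeing the demands has competitive ratio $\Omega(\tau(G)/\log2\tau(G))$. This holds even if it knows the endpoints of all requests in advance.*

**Proof:** For each pair $u,v$, issue as many requests as there are simple $u$–$v$ paths. We may assume that the algorithm uses simple paths. Let $f_{uv}(e)$ be the expected fraction of these requests that it routes through $e$.

Match the requests to the paths by a uniformly random bijection, and reveal the demands used in the proof of Theorem 1.1. These do not depend on the algorithm's coin flips. The expected load of $e$ in period $e$ is again $\Phi_e(w)$. So (2) holds with $\sigma$ equal to the competitive ratio, and the rest of that proof is unchanged. ∎

Now let $G$ have positive capacities $w$ instead of lengths. The congestion ratio of an oblivious routing is $\max_e\Phi_e(w)/w(e)$, and $\kappa(G)\ge1$ is its minimum.

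A *decomposition tree* is a tree on $V$, together with a path in $G$ joining the ends of each tree edge. The capacity of a tree edge is the capacity in $G$ of the cut that it defines. The *load* of $e\in E$ is the total capacity of the tree edges whose paths use $e$. We define $\kappa_T(G)$ as the minimum of $\max_e\mathbb E\,\mathrm{load}(e)/w(e)$ over random decomposition trees. Räcke [22] proved that $\kappa_T(G)=O(\log n)$.

**Proof of Theorem 1.2:** A demand routable within $w$ respects the capacity of every tree edge. Routing along the trees therefore gives $\kappa\le\kappa_T$.

Conversely, take an optimal oblivious routing. By (1), there are valid $\pi_e$ with $\sum_{e'}w(e')\pi_e(e')\le\kappa w(e)$. Given any positive lengths $\ell_0$, define
$$\ell_{j+1}(e')=\frac1{2\kappa}\sum_e\ell_j(e)\pi_e(e'),\qquad \ell=\sum_{j\ge0}\ell_j.$$
Each step at least halves $\sum_ew(e)\ell_j(e)$. So the series converges, and
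$$\ell\ge\ell_0,\qquad\sum_ew(e)\ell(e)\le2\sum_ew(e)\ell_0(e),\qquad\sum_e\ell(e)\pi_e(e')\le2\kappa\,\ell(e').$$
Apply Lemma 3.1 and Theorem 3.1 with the lengths $\ell$. By averaging, some tree $T$ satisfies
$$\sum_{uv\in E}w(uv)\,d_T(u,v)=O(\kappa\log2\kappa)\sum_ew(e)\ell(e).$$
Map its edges to $\ell$-shortest paths. Then
$$\sum_e\ell_0(e)\,\mathrm{load}(e)\le\sum_e\ell(e)\,\mathrm{load}(e)=\sum_{uv\in E}w(uv)\,d_T(u,v)=O(\kappa\log2\kappa)\sum_e\ell_0(e)w(e).$$
Such a decomposition tree exists for every positive $\ell_0$, and by continuity for every nonnegative $\ell_0$. The minimax theorem gives one distribution with $\mathbb E\,\mathrm{load}(e)=O(\kappa\log2\kappa)\,w(e)$ for all $e$. ∎
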